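# Optimal parallel-in-time complexity of fractional-order monotone inclusions by reflected forward–backward splitting with operator momentum

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 34A08, 65Y05, 65Y20

**Keywords:** Reflected forward–backward method; Momentum; Monotone inclusion; Fractional-order system; Parallel-in-time method; Oracle complexity

**Abstract.** We consider a Caputo system of order $\gamma\in(0,1)$ on $[0,T]$ in a Hilbert space. It is governed by the sum of a maximal monotone operator and a monotone $L$-Lipschitz operator, and starts in the domain of the sum. We determine how many rounds of parallel resolvent and forward evaluations are needed to compute its trajectory. For small uniform accuracy $\varepsilon$, relative to a bound on the displacement, the worst case over all dimensions is of exact order
$$\varepsilon^{-\gamma/2}+LT^\gamma\log^{1-\gamma}(1/\varepsilon),$$
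with constants depending only on $\gamma$. This order is attained by a reflected forward–backward method that acts on whole trajectories and uses a discrete fractional derivative as its momentum parameter. The lower bound holds for every randomized method whose number of evaluations per round is independent of the dimension. Deterministic sequential methods need at least order $1/\varepsilon$ steps. The upper bound extends to nonmonotone Lipschitz terms, with constants that also depend on $T^\gamma$ times the one-sided Lipschitz constant.

## 1. Introduction

Let $\mathcal V$ be a real Hilbert space, $\mathcal J:\mathcal V\to2^{\mathcal V}$ a maximal monotone operator and $\mathcal K:\mathcal V\to\mathcal V$ a monotone $L$-Lipschitz operator. For $0<\gamma<1$ we study the fractional-order inclusion
$${}^c_0D_t^\gamma X(t)+\mathcal JX(t)+\mathcal KX(t)\ni0,\qquad 0<t\le T,\qquad X(0)=X_0. \tag{1.1}$$
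If $\mathcal J$ is a subdifferential and $\mathcal K=0$, this is a time-fractional gradient flow [2]. If $\mathcal J$ is a normal cone, it is a system with memory and state constraints. Convex–concave saddle dynamics give further examples.

The equilibria of (1.1) can be computed by the reflected forward–backward method [3,4], which uses one evaluation of $\mathcal K$ and one of $J^{\mathcal J}_\sigma=(I+\sigma\mathcal J)^{-1}$ per iteration. Izuchukwu, Amilo, Sadri, Yao and Yao [1] added a momentum parameter $\varrho\ge0$:
$$w_i=\frac{m_i+\varrho q_i}{1+\varrho},\qquad m_{i+1}=J_\sigma^{\mathcal J}\big(w_i-\sigma\mathcal K(2m_i-m_{i-1})\big),\qquad q_{i+1}=\frac{m_{i+1}+\varrho q_i}{1+\varrho}. \tag{1.2}$$
They proved weak convergence to a zero of $\mathcal J+\mathcal K$, used the method to simulate a fractional lung cancer model, and left the theory of rates open. Their theorem concerns equilibria, whereas their application concerns trajectories. This suggests a question: *how fast can a splitting method converge to the whole trajectory of* (1.1)?

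An iteration on trajectories evaluates the operators at all time nodes at once, so the question belongs to parallel-in-time integration [5]. Alternating a nonlinear step that is local in time with a global linear step is the principle of Ladevèze's LATIN method [6]. For fractional equations, parallel methods have been developed for linear, semilinear and quasilinear problems [7–9]. For general convex energies, Li and Salgado [2] analyze sequential time stepping and obtain order $\gamma/2$ in the step size. We know of no earlier lower bound on the number of parallel rounds for (1.1), nor of a method shown to be optimal.

We use the following model. A *method with $k$ rounds and batch size $B$* makes at most $B$ queries in each of $k$ rounds. A query asks for $\mathcal Kz$ or $J_\sigma^{\mathcal J}z$, with any $z\in\mathcal V$ and any $\sigma>0$. The queries and the output are arbitrary measurable functions of a random seed and of the answers from earlier rounds.

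Let $\mathcal P$ be the class of problems (1.1), in all Hilbert spaces, with given $\gamma,T,L$ and with
$$\operatorname{dist}\big(0,(\mathcal J+\mathcal K)X_0\big)\le M,\qquad \max_{0\le t\le T}\|X(t)-X_0\|\le R .$$
Let $k^*(\varepsilon)$ be the least $k$ for which some method, with a finite batch size independent of the space, approximates $X$ uniformly on $[0,T]$ within $\varepsilon R$ with probability at least $1/2$, for every problem in $\mathcal P$.

**Theorem 1.1.** *For each $\gamma\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that, for all $T,R>0$, $L\ge0$, $M\ge(L+T^{-\gamma})R$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\le\frac{k^*(\varepsilon)}{\varepsilon^{-\gamma/2}+LT^\gamma\log^{1-\gamma}(1/\varepsilon)}\le C .$$

For fixed $LT^\gamma$, the optimal error after $k$ rounds is therefore of order $k^{-2/\gamma}$. This is faster than $k^{-2}$, although $\mathcal J$ is neither smooth nor strongly monotone. The restriction on $M$ is used only for the lower bound.

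The optimal method is a variant of (1.2) in which $\varrho$ is an operator acting in the time variable. Its basic iteration is of primal–dual type and is close to those in [10,11]. The square-root dependence on a condition number is familiar from Douglas–Rachford splitting [12]. What makes the method optimal here is an energy inequality that holds separately at every time node. For the lower bound we use random hidden directions, as in parallel optimization [13], and a chain split into even and odd links, as in [14]. The new step is to combine both families of links in one convex function, so that its flow uses both while each resolvent evaluation sees only one.

## 2. Preliminaries

Standard facts on maximal monotone operators and Yosida approximations can be found in [15]. Write $I^\gamma F(t)=\Gamma(\gamma)^{-1}\int_0^t(t-s)^{\gamma-1}F(s)\,ds$.

**Definition 2.1.** A solution of (1.1) is a function $X=X_0-I^\gamma P$, where $P\in L^\infty(0,T;\mathcal V)$ and $P(t)\in(\mathcal J+\mathcal K)X(t)$ almost everywhere.

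By translation and scaling **we assume $X_0=0$ and $T=1$** in Sections 2–5. The scaling multiplies the operators by $T^\gamma$. We fix $\mu\ge0$, which will measure the lack of monotonicity of $\mathcal K$. Positive constants $c,C$ depend only on $\gamma$ and $\mu$ and may change from line to line.

### 2.1. The Caputo derivative in logarithmic time

We identify functions of $t\in(0,1]$ with functions of $\tau=\log t\le0$. Put
$$\kappa=\frac1{\Gamma(1-\gamma)},\qquad \beta(s)=\kappa(1-e^{-s})^{-\gamma},\qquad \nu=-\beta',\qquad G(s)=\frac{(e^s-1)^{\gamma-1}}{\Gamma(\gamma)} .$$
For $u$ bounded and Lipschitz in $\tau$, define
$$\begin{aligned}
\Lambda_0u(\tau)&=\kappa u(\tau)+\int_0^\infty\big(u(\tau)-u(\tau-s)\big)\nu(s)\,ds,\\
\mathcal Q_0(u)(\tau)&=\kappa\|u(\tau)\|^2+\int_0^\infty\|u(\tau)-u(\tau-s)\|^2\nu(s)\,ds,\\
\mathcal G_0u(\tau)&=\int_0^\infty G(s)u(\tau-s)\,ds .
\end{aligned}$$
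We also use the last two formulas for measurable functions.

Beta integrals give $\int_0^\infty G=1/\kappa$ and $G*\beta=1$. Since $\Lambda_0u=\kappa u+(\beta-\kappa)*u'$, integration by parts gives $\mathcal G_0\Lambda_0u=u$. A change of variables gives $I^\gamma F=\mathcal G_0(t^\gamma F)$. Thus $\mathcal G_0$ is injective on bounded functions, and $\Lambda_0$ represents $t^\gamma\,{}^c_0D_t^\gamma$ on functions vanishing at $t=0$.

For $0<h\le1$ take the nodes $\tau_j=jh$, $t_j=e^{jh}$, with integers $j\le0$. Set
$$\beta_l=\frac1h\int_{lh}^{(l+1)h}\beta(s)\,ds\quad(l\ge0),\qquad a_l=\beta_{l-1}-\beta_l>0\quad(l\ge1),$$
$$(\Lambda_hu)_j=\kappa u_j+\sum_{l\ge1}a_l(u_j-u_{j-l}),\qquad \mathcal Q_h(u)_j=\kappa\|u_j\|^2+\sum_{l\ge1}a_l\|u_j-u_{j-l}\|^2 .$$
This is the L1 formula [16], taken in the variable $\tau$. As $\kappa+\sum a_l=\beta_0$, a Neumann series shows that $\Lambda_h$ is invertible on bounded sequences, with inverse
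$$(\mathcal G_hu)_j=\sum_{l\ge0}g_lu_{j-l},\qquad g_l\ge0,\qquad \sum_l g_l=1/\kappa .$$

For $0\le h\le1$, expanding squares gives $2\langle\Lambda_hu,u\rangle=\Lambda_h\|u\|^2+\mathcal Q_h(u)$, a standard identity for such operators [17]. Hence, pointwise in time,
$$\mathcal E_h(u):=\|u\|^2+\mathcal G_h\mathcal Q_h(u)=2\,\mathcal G_h\langle\Lambda_hu,u\rangle . \tag{2.1}$$
For $h>0$, the quantity $[u]_h:=\|\mathcal E_h(u)\|_\infty^{1/2}$ is a norm that is not increased by delays. We also have
$$\|\Lambda_hu\|^2\le\beta_0\mathcal Q_h(u),\qquad \|u\|_\infty^2\le[u]_h^2\le(1+4\beta_0/\kappa)\|u\|_\infty^2 . \tag{2.2}$$

If $F$ is bounded and measurable and $W=I^\gamma F$, then
$$\|W\|^2+\mathcal G_0\mathcal Q_0(W)\le2I^\gamma\langle F,W\rangle. \tag{2.3}$$
For Lipschitz $F$ this is (2.1). The general case follows by bounded almost everywhere approximation and Fatou's lemma.

### 2.2. Kernel estimates

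For a function $\phi$ of $\tau$, let $\bar\phi_j=h^{-1}\int_0^h\phi(\tau_j-s)\,ds$.

**Lemma 2.2.** *Let $0<h\le1$. The following hold with constants depending only on $\gamma$.*

1. *$\beta_0\asymp h^{-\gamma}$ and $a_l\asymp h\,\nu((l+1)h)$.*
2. *The sequence $(g_l)$ is nonincreasing, and $g_l\le Ch^\gamma(l+1)^{\gamma-1}$.*
3. *$\mathcal G_ht^{\gamma n}\le C(h+1/n)^\gamma t^{\gamma n}$ for $n\ge1$. This also holds for $h=0$.*
4. *$\|\mathcal G_h\bar\phi\|_\infty\le C\sup\mathcal G_0\phi$ for measurable $\phi\ge0$.*

**Proof.** (1) We have $\beta(s)\ge\kappa s^{-\gamma}$ for all $s>0$, and $\beta(s)\le Cs^{-\gamma}$ for $s\le1$. The function $\nu(s)=\kappa\gamma e^{-s}(1-e^{-s})^{-1-\gamma}$ decreases, so $a_l\ge h\nu((l+1)h)$. For $l\ge2$ we have $a_l\le h\nu((l-1)h)\le Ch\nu((l+1)h)$. For $l=1$ use $a_1\le\beta_0$.

(2) Kaluza's theorem [18] states that if $(\beta_l)$ is positive and log-convex, then every nonconstant Taylor coefficient of $1/\sum\beta_lz^l$ is nonpositive. By the binomial series, our $(\beta_l)$ is a positive combination of geometric sequences, so it is log-convex. Since $(1-z)\sum g_lz^l=1/\sum\beta_lz^l$, the sequence $(g_l)$ is nonincreasing. The same identity gives
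$$1=\sum_{i\le l}g_i\beta_{l-i}\ge \frac{g_l}h\int_0^{(l+1)h}\kappa s^{-\gamma}\,ds .$$

(3) For $p>0$, the function $t^p$ is an eigenfunction of $\Lambda_h$ with eigenvalue
$$\kappa+\sum_la_l(1-e^{-plh})\ge(1-e^{-1})\beta_{\lfloor1/(ph)\rfloor}\ge c\,(h+1/p)^{-\gamma}.$$
For $h=0$ the eigenvalue is likewise at least $(1-e^{-1})\beta(1/p)$.

(4) We have $(\mathcal G_h\bar\phi)_j=\int_0^\infty\tilde g(s)\phi(\tau_j-s)\,ds$, where $\tilde g(s)=g_{\lfloor s/h\rfloor}/h$. By (2), $\tilde g\le CG$ on $(0,1]$. For $n\ge1$, the interval $[n,n+1]$ contributes at most $C\tilde g(n)\sup\mathcal G_0\phi$. Finally, $\sum_{n\ge1}\tilde g(n)\le1/\kappa$. □

**Lemma 2.3** (Gronwall inequality). *There is $h_0=h_0(\gamma,\mu)\in(0,1]$ such that, for $0\le h\le h_0$, there is a positive linear operator $\mathcal R_h$ with the following properties.*

1. *$\mathcal R_ht^{\gamma n}\le Ct^{\gamma n}$ for all integers $n\ge0$.*
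2. *If $\phi,\psi\ge0$ are bounded and $\phi\le\psi+4\mu\,\mathcal G_h(t^\gamma\phi)$, then $\phi\le\mathcal R_h\psi$.*

**Proof.** Let $\mathcal R_h$ be the Neumann series of $\phi\mapsto4\mu\mathcal G_h(t^\gamma\phi)$. By Lemma 2.2(3), its $k$th term maps $t^{\gamma n}$ to at most $t^{\gamma n}\prod_{i=1}^k4\mu C(h+1/i)^\gamma$. These products are summable, uniformly in $h\le h_0$, if $4\mu Ch_0^\gamma\le1/2$. □

We decrease $h_0$ so that $\beta_0>\mu$ whenever $0<h\le h_0$.

## 3. The proposed method and its convergence analysis

**Assumption 3.1.**

(a) $\mathcal J$ is maximal monotone.

(b) $\mathcal K$ is $L$-Lipschitz and $\mathcal K+\mu I$ is monotone, where $0\le\mu\le L$.

(c) The operator $\mathcal A=\mathcal J+\mathcal K$ satisfies $\operatorname{dist}(0,\mathcal A0)\le M<\infty$.

Fix $0<h\le h_0$ and $t_*\in(0,1)$. A node is *active* if $t_j>t_*$. A *grid function* is a sequence in $\mathcal V$ that vanishes at the inactive nodes. We seek the grid function $U$ satisfying
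$$(\Lambda_hU)_j+t_j^\gamma\mathcal AU_j\ni0\qquad\text{at every active node.} \tag{3.1}$$
There are finitely many active nodes, $\beta_0>\mu$, and $\mathcal A+\mu I$ is maximal monotone. So (3.1) determines $U$ uniquely, node by node. The following algorithm treats all nodes at once. Its subscripts count iterations.

**Algorithm 3.2** (Reflected forward–backward method with operator momentum). Take grid functions $m,q$, a number $S>0$ and an integer $k\ge1$. Put
$$\sigma=\frac1{S+32Lt^\gamma},\qquad \varrho=4\sigma\Lambda_h,\qquad m_0=m_1=m,\qquad q_0=q,$$
where functions of $t$ act by multiplication. For $i=1,\dots,k$, compute the grid functions
$$\begin{cases}
n_i=2m_i-m_{i-1},\\
q_i=(I+\varrho)^{-1}(n_i+\varrho q_{i-1}),\\
w_i=m_i-\sigma\Lambda_hq_i,\\
m_{i+1}=J^{\mathcal J}_{\sigma t^\gamma}\big(w_i-\sigma t^\gamma\mathcal Kn_i\big)\quad\text{at each active node.}
\end{cases}$$
Return $\hat q=\frac1k\sum_{i=1}^kq_i$.

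**Description of Algorithm 3.2.**

- *Reflection.* The point $n_i$ is the same extrapolation as in (1.2).
- *Momentum.* The matrix $I+\varrho$ is triangular with positive diagonal. Its entries are scalars known in advance. Steps two and three carry information between time nodes and require no queries.
- *Forward–backward step.* The nodes are independent in the last step, so one iteration costs two rounds.

**Lemma 3.3.** *Under Assumption 3.1, at every node,*
$$\mathcal E_h(\hat q-U)\le\frac1k\,\mathcal R_h\Big[\mathcal G_h\big((S+32Lt^\gamma)\|m-U\|^2\big)+\frac{4\beta_0}S\,\mathcal E_h(q-U)\Big]. \tag{3.2}$$

**Proof.** A tilde denotes subtraction of $U$. Fix an active node, and at this node put
$$z_i=\sigma\Lambda_h\tilde q_i,\qquad y_i=\sigma t^\gamma(\mathcal Kn_i-\mathcal KU),\qquad d_i=m_i-m_{i-1},$$
$$D=\sum_{i=2}^{k+1}\|d_i\|^2,\qquad Z=\sum_{i=1}^k\|z_i-z_{i-1}\|^2 .$$
Then $d_1=0$, $\sigma t^\gamma L\le1/32$, and
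$$\tilde m_{i+1}=\tilde n_i+d_{i+1}-d_i,\qquad \tilde n_i=\tilde q_i+4(z_i-z_{i-1}). \tag{3.3}$$
Monotonicity of $\mathcal J$ gives $\langle d_{i+1}+z_i+y_i,\tilde m_{i+1}\rangle\le0$. Summing over $i$, and then summing by parts, we obtain
$$\begin{aligned}
&\|\tilde m_{k+1}\|^2-\|\tilde m_1\|^2+D+2\sum_{i=1}^k\langle z_i+y_i,\tilde n_i\rangle\\
&\qquad\le-2\langle z_k+y_k,d_{k+1}\rangle+2\sum_{i=2}^k\langle z_i-z_{i-1}+y_i-y_{i-1},d_i\rangle .
\end{aligned}\tag{3.4}$$

On the right, the terms containing $z$ total at most $2\|z_k\|^2+2Z+D/2$. Since $n_i-n_{i-1}=2d_i-d_{i-1}$ and $\tilde n_k=\tilde m_{k+1}-d_{k+1}+d_k$, the terms containing $y$ total at most $(\|\tilde m_{k+1}\|^2+7D)/32$.

On the left, (3.3) and $\mu\le L$ give
$$2\sum\langle z_i,\tilde n_i\rangle=2\sum\langle z_i,\tilde q_i\rangle+4\big(\|z_k\|^2-\|z_0\|^2+Z\big),$$
$$2\sum\langle y_i,\tilde n_i\rangle\ge-2\sigma\mu t^\gamma\sum\|\tilde n_i\|^2\ge-4\sigma\mu t^\gamma\sum\|\tilde q_i\|^2-2Z .$$
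Insert these in (3.4), discard nonnegative terms and divide by $\sigma$:
$$\sum_{i=1}^k\Big(2\langle\Lambda_h\tilde q_i,\tilde q_i\rangle-4\mu t^\gamma\|\tilde q_i\|^2\Big)\le\sigma^{-1}\|\tilde m_1\|^2+4\sigma\|\Lambda_h\tilde q_0\|^2 .$$
At inactive nodes both sides vanish.

Apply $\mathcal G_h$ and use (2.1), (2.2) and $\sigma\le1/S$. By Lemma 2.3, $\frac1k\sum\mathcal E_h(\tilde q_i)$ is at most the right side of (3.2). Convexity of $\mathcal E_h$ completes the proof. □

We now give two restart schedules. Put $s=\sqrt{\beta_0}\asymp h^{-\gamma/2}$, and let $C_1,C_2$ be sufficiently large constants.

*Schedule A.* Given $m$, start with $q=m$. Let $p_0$ be the least integer with $4^{p_0}\ge1+4\beta_0/\kappa$. For $p=p_0,p_0-1,\dots,0$, run Algorithm 3.2 with
$$S=2^ps,\qquad k=\lceil C_12^{-p}(s+L)\rceil,$$
and replace $q$ by $\hat q$. The input $m$ is the same in every run.

*Schedule B.* Given an integer $r\ge1$, start with $m=q=0$. Run Algorithm 3.2 a total of $r$ times with
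$$S=s,\qquad k=\lceil C_2(s+Lr^{-\gamma})\rceil,$$
and after each run replace both $m$ and $q$ by $\hat q$.

**Theorem 3.4.** *Let Assumption 3.1 hold and $0<h\le h_0$.*

(a) *Schedule A uses at most $C(h^{-\gamma/2}+L)$ rounds and returns $q$ with $\|q-U\|_\infty\le\frac14\|m-U\|_\infty$.*

(b) *If $2^{-r}\le h\le1/r$, Schedule B uses at most $C(rh^{-\gamma/2}+Lr^{1-\gamma})$ rounds and returns $q$ with $\|q-U\|_\infty\le C2^{-r}\|U\|_\infty$.*

**Proof.** The counts of rounds follow by summing the values of $k$.

(a) Let $\delta=\|m-U\|_\infty$. By (2.2), $[q-U]_h^2\le4^{p_0}\delta^2$ initially. Suppose that $[q-U]_h^2\le4^p\delta^2$ before the run with index $p$. Then (3.2) gives, for large $C_1$,
$$[\hat q-U]_h^2\le\frac Ck(2^ps+L)\delta^2\le\frac C{C_1}4^p\delta^2\le4^{p-2}\delta^2 .$$
Induction down to $p=0$ proves the claim.

(b) By (3.2), each run satisfies $\mathcal E_h(\hat q-U)\le\mathcal T\mathcal E_h(q-U)$, where $\mathcal T$ is the positive operator
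$$\mathcal T\phi=k^{-1}\mathcal R_h\big[\mathcal G_h((s+32Lt^\gamma)\phi)+4s\phi\big].$$
Let $\psi_n=(r^nt^n/n!)^\gamma$, so that $\psi_n\le e^r$. Since $h\le1/r$, Lemmas 2.2(3) and 2.3 give
$$\mathcal T\psi_n\le\frac C{C_2}(\psi_n+\psi_{n+1}),\qquad0\le n<r .$$
Hence $\mathcal T^r1\le(2eC/C_2)^r\le8^{-r}$ for large $C_2$. The initial energy is at most $C\beta_0\|U\|_\infty^2\le C2^r\|U\|_\infty^2$. □

## 4. Application to the fractional-order inclusion

### 4.1. Existence, uniqueness and discretization error

The existence theory for equations of this type is classical [19]. We need a first-order error bound that is uniform over all operators, and its proof also yields existence. Keeping the monotonicity term in the regularity estimate is in the spirit of the analysis of the implicit Euler method in [20].

**Lemma 4.1.** *Let Assumption 3.1 hold, and suppose in addition that $\mathcal A$ is single-valued and Lipschitz on $\mathcal V$. Let $u(\tau)=X(e^\tau)$, $R=\|u\|_\infty$ and $\mathcal B=\mathcal A+\mu I$. For $\eta>0$ put*
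$$\mathcal S_\eta(\tau)=\eta^{-2}e^{\gamma(\tau-\eta)}\big\langle\mathcal Bu(\tau)-\mathcal Bu(\tau-\eta),\,u(\tau)-u(\tau-\eta)\big\rangle\ge0 .$$
*Then $u$ is Lipschitz and, with constants independent of the Lipschitz constant of $\mathcal A$,*
$$\|u'\|_\infty+\|\Lambda_0u\|_\infty\le CR,\qquad \mathcal G_0\mathcal Q_0(u')+\mathcal G_0\mathcal S_\eta\le CR^2,\qquad \|u\|+\|\Lambda_0u\|\le CMt^\gamma .$$

**Proof.** Picard iteration gives a unique continuous solution, and $u=-\mathcal G_0(t^\gamma\mathcal Au)$. Put $v_\eta(\tau)=(u(\tau)-u(\tau-\eta))/\eta$. The equation gives $\|v_\eta\|\le C_{\mathcal A}+C_{\mathcal A}\mathcal G_0(t^\gamma\|v_\eta\|)$. Lemma 2.3 with $h=0$, which holds for every value of $\mu$, shows that $V=\sup_\eta\|v_\eta\|_\infty$ is finite. Thus $u$ is Lipschitz and $\Lambda_0u=-t^\gamma\mathcal Au$.

Taking differences in this equation gives
$$\eta\Lambda_0v_\eta(\tau)=-e^{\gamma(\tau-\eta)}\big(\mathcal Au(\tau)-\mathcal Au(\tau-\eta)\big)+(1-e^{-\gamma\eta})\Lambda_0u(\tau).$$
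Therefore
$$\langle\Lambda_0v_\eta,v_\eta\rangle+\mathcal S_\eta\le V\|\Lambda_0u\|_\infty+\mu t^\gamma\|v_\eta\|^2.$$
By (2.1) and Lemma 2.3,
$$\mathcal E_0(v_\eta)+\mathcal G_0\mathcal S_\eta\le CV\|\Lambda_0u\|_\infty . \tag{4.1}$$
In particular $V\le C\|\Lambda_0u\|_\infty$. Splitting the integral that defines $\Lambda_0$ at $\delta\le1$ gives $\|\Lambda_0u\|_\infty\le C(\delta^{1-\gamma}V+\delta^{-\gamma}R)$. A small fixed $\delta$ yields the first estimate. The second follows from (4.1) and Fatou's lemma.

Finally, $\langle\Lambda_0u,u\rangle\le t^\gamma(M\|u\|+\mu\|u\|^2)$ and $\mathcal Q_0(u)\ge\kappa\|u\|^2$. Hence
$$\Lambda_0\|u\|^2\le M^2t^{2\gamma}/\kappa+2\mu t^\gamma\|u\|^2,$$
and Lemma 2.3 gives $\|u\|\le CMt^\gamma$. The proof of the first estimate works on each half-line $(-\infty,\tau]$ with the same constants. This gives $\|\Lambda_0u\|\le CMt^\gamma$. □

Write $(\nabla f)_j=f_j-f_{j-1}$. The next proof is a dyadic decomposition of paraproduct type.

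**Lemma 4.2.** *For $0<h\le1$ and bounded sequences $f,\xi$,*
$$\|\mathcal G_h\langle\nabla f,\xi\rangle\|_\infty\le Ch^\gamma[f]_h[\xi]_h .$$

**Proof.** Assume $[f]_h=[\xi]_h=1$. For $n=1,2,4,\dots$ put $f^n_j=n^{-2}\sum_{0\le a,b<n}f_{j-a-b}$, and define $\xi^n$ in the same way. Then $f^1=f$ and $\|\nabla f^n\|_\infty\le2/n$, and likewise for $\xi$.

Let $N$ be the largest power of two not exceeding $1/h$, and let $\zeta^n=f^n-f^{2n}$. Telescoping and the product rule give
$$\begin{aligned}
\langle\nabla f,\xi\rangle_j={}&\langle\nabla f^N,\xi^N\rangle_j+\sum_{n<N}\big(\nabla\langle\zeta^n,\xi^n\rangle\big)_j\\
&+\sum_{n<N}\Big(\langle\nabla f^{2n},\xi^n-\xi^{2n}\rangle_j-\langle\zeta^n_{j-1},(\nabla\xi^n)_j\rangle\Big).
\end{aligned}$$
The first term is $O(h)$.

For the first sum, let $w=\langle\zeta^n,\xi^n\rangle$. Then $|w|\le2$ and $|\nabla w|\le C/n$. By Lemma 2.2(2), with Abel summation over $l\ge n$,
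$$|\mathcal G_h\nabla w|\le\frac Cn\sum_{l<n}g_l+4g_n\le Ch^\gamma n^{\gamma-1}.$$

For the second sum, consider a kernel $(\pi_l)_{0\le l\le4n}$ with $\sum\pi_l=0$ and $|\pi_l|\le1/n$. Since $a_l\ge ch^{-\gamma}n^{-1-\gamma}$ for $1\le l\le4n$,
$$\Big\|\sum_l\pi_lf_{j-l}\Big\|^2\le\Big(\sum_{l\ge1}\frac{\pi_l^2}{a_l}\Big)\mathcal Q_h(f)_j\le C(nh)^\gamma\mathcal Q_h(f)_j .$$
Each of $n\nabla f^{2n}$, $\xi^n-\xi^{2n}$, $\zeta^n_{\cdot-1}$ and $n\nabla\xi^n$ is obtained from $f$ or $\xi$ by such a kernel. So the $n$th summand is at most $Ch^\gamma n^{\gamma-1}(\mathcal Q_h(f)\mathcal Q_h(\xi))^{1/2}$ in absolute value. By Cauchy–Schwarz, its image under $\mathcal G_h$ is at most $Ch^\gamma n^{\gamma-1}$.

The sum of $n^{\gamma-1}$ over powers of two converges because $\gamma<1$. □

We identify a grid function $U$ with the step function equal to $U_j$ on $[t_j,t_{j+1})\cap[0,1]$ and to $0$ at $t=0$.

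**Theorem 4.3.** *Under Assumption 3.1, problem (1.1) has a unique solution $X$. It is locally Lipschitz on $(0,1]$. With $R=\|X\|_\infty$, it satisfies $\|X(t)\|\le CMt^\gamma$ and, almost everywhere, $\|X'(t)\|\le CR/t$. For $0<h\le h_0$,*
$$\|U-X\|_\infty\le C(hR+Mt_*^\gamma). \tag{4.2}$$

**Proof.** Uniqueness follows from (2.3) and Lemma 2.3. In Steps 1 and 2 we assume that $\mathcal A$ is Lipschitz and use the notation of Lemma 4.1.

*Step 1: the truncation error.* Let $\rho=\overline{\Lambda_0u}-\Lambda_h\bar u$. Integration and summation by parts give
$$\rho_j=\int_0^\infty\big(\beta(s)-\beta_{\lfloor s/h\rfloor}\big)\,\frac{u(\tau_j-s)-u(\tau_{j-1}-s)}h\,ds .$$
Put $\omega(s)=\int_0^s(\beta(s')-\beta_{\lfloor s'/h\rfloor})\,ds'$. This function is nonnegative and vanishes at the multiples of $h$. It is at most $h\beta_0$ on $[0,h]$, and at most $h(\beta(lh)-\beta(lh+h))$ on $[lh,lh+h]$ for $l\ge1$. Integrating by parts again,
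$$\rho=h^{1-\gamma}\nabla f,\qquad f_j=h^{\gamma-2}\int_0^\infty\omega(s)\,u'(\tau_j-s)\,ds .$$
By the bounds on $\omega$, the sequence $f$ is a nonnegative combination, of total weight at most $C$, of delays of sequences of the form
$$f_j^\chi=\int_0^h\chi(s)u'(\tau_j-s)\,ds,\qquad0\le\chi\le1/h .$$
Cauchy–Schwarz for the measure $\chi(s)\chi(s')\,ds\,ds'$ gives
$$\|f^\chi_j-f^\chi_{j-l}\|^2\le\frac1{h^2}\int_0^h\!\!\int_0^h\|u'(\tau_j-s)-u'(\tau_{j-l}-s')\|^2\,ds'\,ds .$$
The lag in this integral lies in $[(l-1)h,(l+1)h]$, where $\nu\ge ca_l/h$ by Lemma 2.2(1). Hence $\mathcal Q_h(f^\chi)\le C\,\overline{\mathcal Q_0(u')}$. Lemmas 2.2(4) and 4.1 give $[f^\chi]_h\le CR$, and so
$$[f]_h\le CR. \tag{4.3}$$

*Step 2: the error.* Let $\xi=U-\bar u$, so that $\Lambda_h\xi-\rho=\Lambda_hU-\overline{\Lambda_0u}$. At an active node, average the inequality
$$\langle\mathcal BU_j-\mathcal Bu(\tau_j-s),\,U_j-u(\tau_j-s)\rangle\ge0$$
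over $s\in[0,h]$. This gives $\langle\mathcal BU_j-(\overline{\mathcal Bu})_j,\xi_j\rangle+\Theta_j\ge0$, where
$$\Theta_j=\frac1{h^2}\iint_{0<s<s'<h}\langle\mathcal Bu(\tau_j-s)-\mathcal Bu(\tau_j-s'),\,u(\tau_j-s)-u(\tau_j-s')\rangle\,ds\,ds' .$$
At every node, $0\le t^\gamma\Theta\le Ch\int_0^h\overline{\mathcal S_\eta}\,d\eta$. Thus $\mathcal G_h(t^\gamma\Theta)\le Ch^2R^2$ by Lemmas 2.2(4) and 4.1.

At active nodes, $t^\gamma\mathcal AU=-\Lambda_hU$ and $\|t^\gamma\overline{\mathcal Au}+\overline{\Lambda_0u}\|\le ChR$. At inactive nodes, $U=\Lambda_hU=0$, and so
$$\langle\Lambda_h\xi-\rho,\xi\rangle=\langle\overline{\Lambda_0u},\bar u\rangle\le CM^2t_*^{2\gamma}.$$
Consequently, at every node,
$$\langle\Lambda_h\xi,\xi\rangle\le h^{1-\gamma}\langle\nabla f,\xi\rangle+\mu t^\gamma\|\xi\|^2+ChR\|\xi\|+t^\gamma\Theta+CM^2t_*^{2\gamma}.$$
Apply $\mathcal G_h$, and use (2.1), Lemma 4.2, (4.3) and Lemma 2.3:
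$$[\xi]_h^2\le C\big(hR[\xi]_h+h^2R^2+M^2t_*^{2\gamma}\big).$$
Hence $\|\xi\|_\infty\le C(hR+Mt_*^\gamma)$. Since $\|u'\|_\infty\le CR$, (4.2) follows.

*Step 3: general operators.* Let $\mathcal B_\lambda$ be the Yosida approximation of $\mathcal B=\mathcal A+\mu I$, and put $\mathcal A_\lambda=\mathcal B_\lambda-\mu I$. Then $\|\mathcal A_\lambda0\|\le M$, and the estimates above apply to the corresponding $X^\lambda$ and $U^\lambda$.

The resolvents of $\mathcal B_\lambda$ converge to those of $\mathcal B$. So, for fixed $h$ and $t_*$, we have $U^\lambda\to U$ as $\lambda\to0$. Also $\|X^\lambda-U^\lambda\|_\infty\le CM(h+t_*^\gamma)$ uniformly in $\lambda$. As $h$ and $t_*$ are arbitrary, $X^\lambda$ converges uniformly to some $X$.

By Lemma 4.1, $\|\mathcal A_\lambda X^\lambda\|_\infty\le CM$. Let $P$ be a weak cluster point of $\mathcal A_\lambda X^\lambda$ in $L^2(0,1;\mathcal V)$. Then $P$ is bounded and $X=-I^\gamma P$. Since $\mathcal B_\lambda X^\lambda\in\mathcal B(X^\lambda-\lambda\mathcal B_\lambda X^\lambda)$, demiclosedness gives $P\in\mathcal AX$ almost everywhere. The stated estimates pass to the limit. □

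### 4.2. Implementation

**Algorithm 4.4** (Multilevel method for (1.1)). Take $t_*\in(0,1)$ and an integer $r$. Put $r_0=r-\lceil(2/\gamma)\log_2r\rceil$, and let $r$ be so large that $2^{-r_0}\le\min\{h_0,1/r\}$.

1. Run Schedule B with parameter $r$ on the grid $h=2^{-r_0}$.
2. For $p=r_0+1,\dots,r$, regard the current step function as a grid function for $h=2^{-p}$, and apply Schedule A to it.

**Theorem 4.5.** *Let Assumption 3.1 hold, let $\|X\|_\infty\le R$ with $R>0$, and let $0<\varepsilon\le1/2$. For suitable $r$ and $t_*$, depending only on $\gamma,\mu,\varepsilon$ and $M/R$, Algorithm 4.4 returns $\hat X$ with $\|\hat X-X\|_\infty\le\varepsilon R$. It uses at most*
$$C\big(\varepsilon^{-\gamma/2}+L\log^{1-\gamma}(1/\varepsilon)\big)$$
*rounds, with batch size at most $C\varepsilon^{-1}\log(2+M/(\varepsilon R))$.*

**Proof.** Let $\eta_p=C(2^{-p}R+Mt_*^\gamma)$ be the bound (4.2) for $h=2^{-p}$. Let $\delta_p$ be the uniform distance from $X$ to the output at that level. Theorem 3.4 gives
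$$\delta_{r_0}\le\eta_{r_0}+C2^{-r}(R+\eta_{r_0})\le C\eta_{r_0},\qquad \delta_p\le\tfrac14(\delta_{p-1}+\eta_p)+\eta_p .$$
Since $\eta_{p-1}\le2\eta_p$, we have $\delta_p/\eta_p\le\frac12\delta_{p-1}/\eta_{p-1}+\frac54$. Therefore $\delta_r\le C(2^{-r}R+Mt_*^\gamma)$.

Take $r=\lceil\log_2(1/\varepsilon)\rceil+C'$ and $t_*^{-\gamma}=C'(2+M/(\varepsilon R))$, with a large integer constant $C'$. Then $\delta_r\le\varepsilon R$. There are at most $1+2^r\log(1/t_*)$ active nodes. The number of rounds is at most
$$C\big(r2^{\gamma r_0/2}+Lr^{1-\gamma}\big)+C\sum_{p=r_0+1}^r\big(2^{\gamma p/2}+L\big)\le C\big(2^{\gamma r/2}+Lr^{1-\gamma}\big),$$
because $r2^{\gamma r_0/2}\le2^{\gamma r/2}$ and $r-r_0\le Cr^{1-\gamma}$. □

## 5. Lower bounds

In this section $\mu=0$. Replacing each operator $\mathcal F$ by $\lambda\mathcal F(\cdot/\lambda)$ multiplies $X$, $R$ and $M$ by $\lambda$ and preserves $L$. We may therefore take $R=1$.

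We use a classical fact about the Mittag-Leffler function [21]. For $\ell>0$, the function $1-E_\gamma(-\ell t^\gamma)$ is a probability distribution function on $(0,\infty)$. Its density is positive and decreasing, with Laplace transform $\ell/(\ell+p^\gamma)$. In particular,
$$\theta^0(t)=1-E_\gamma(-t^\gamma)$$
solves ${}^c_0D_t^\gamma\theta^0=1-\theta^0$ and satisfies $(\theta^0)'\ge c$ on $(0,1]$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be a uniformly random orthonormal family in $\mathbb R^N$, independent of the method's seed, and write $y_i=\langle y,\mathbf e_i\rangle$. Call a random vector of norm at most one *$n$-determined* if it depends only on the seed and on $\mathbf e_1,\dots,\mathbf e_n$. Conditionally on these, each later $\mathbf e_i$ is uniform on the unit sphere of their orthogonal complement. The spherical cap estimate [22, Lemma 2.2] gives
$$\mathbb P(|y_i|>\delta)\le2e^{-(N-d)\delta^2/2}\qquad(i>n).$$
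Consider a list of at most $2kB+1$ such vectors, each with its own $n$. If $N\ge d+2\delta^{-2}\log(8d(2kB+1))$, then with probability at least $3/4$,
$$\text{every $n$-determined vector $y$ in the list satisfies }|y_i|\le\delta\text{ for }n<i\le d. \tag{5.1}$$

### 5.1. The backward evaluations

**Theorem 5.1.** *For every method with $k\ge1$ rounds and batch size $B$, there is a finite-dimensional problem with $\mathcal K=0$, $\mathcal J$ a subdifferential and $R=M=1$, for which the error at time $1$ is at least $ck^{-2/\gamma}$ with probability at least $3/4$.*

**Proof.** *Step 1: the energy.* Let $d=2k$, and let $\eta\in(0,1)$ be a small constant depending only on $\gamma$. Define $h,b,\alpha,\delta>0$ by
$$dh^{\gamma/2}=\eta,\qquad db^2=\frac{\eta h^2}8,\qquad \alpha=\frac{db}\eta,\qquad \delta=\frac b{16d}.$$
Thus $2\alpha b=h^2/4$. We work in $\mathbb R\times\mathbb R^N$, with points $(\theta,y)$ and the convention $y_0=b$. For $0\le n\le d$ and $j\in\mathbb Z$, put
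$$\mathcal C_n=\{y:\ \|y\|\le1,\ -\delta\le y_i\le y_{i-1}+2\delta\ \text{ for }1\le i\le n\},$$
$$\phi_i(y)=\alpha\,(y_{i-1}-y_i-2\delta)_+,\qquad F_j^n=\sum_{\substack{1\le i\le n\\2i\equiv j\ (\mathrm{mod}\ 4)}}\phi_i,$$
$$\Phi_n(\theta,y)=\iota_{\mathcal C_n}(y)-\theta+\max_{j\in\mathbb Z}\Big\{jh\theta-\frac{j^2h^2}2+F_j^n(y)\Big\},$$
where $\iota$ denotes the indicator function. These functions are proper, convex and lower semicontinuous, and $\Phi_0\le\dots\le\Phi_d$. The variable $\theta$ acts as a clock that switches on the even and the odd links $\phi_i$ in turn.

On $\mathcal C_n$,
$$0\le F_j^n\le\alpha\sum_{i\le n}(y_{i-1}-y_i+2\delta)\le2\alpha b=h^2/4 .$$
The expression in braces equals $\theta^2/2-(\theta-jh)^2/2+F_j^n(y)$. Hence, for $y\in\mathcal C_n$:

- **(P1)** Every maximizing index $j$ satisfies $|\theta-jh|<h$.
- **(P2)** If $|\theta-jh|<h/4$, then $j$ is the only maximizing index.

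*Step 2: the flow reaches the end of the chain.* Let $X=(\theta,y)=-I^\gamma(P^\theta,P^y)$ be the solution for $\mathcal J=\partial\Phi_d$, and write $F_j=F_j^d$. Since $(-1,0)\in\partial\Phi_d(0)$, Theorem 4.3 gives $\|X\|_\infty\le C$, and $\|X'\|\le C$ on $[1/4,1]$.

The formula for the subdifferential of a maximum and (P1) give $|P^\theta-\theta+1|\le h$. By Gronwall's inequality, $\|\theta-\theta^0\|_\infty\le Ch$. So there is a constant $C_3$ such that, for small $\eta$,
$$\theta(t)-\theta(t-C_3h)\ge5h\qquad\text{for all }t\in[1/2,1].$$
For $a\in\{0,2\}$, let $\Omega_a(t)$ be the set of times in $[t-C_3h,t]$ at which $|\theta-jh|<h/4$ for some $j\equiv a\pmod4$. The clock crosses one such interval completely, at bounded speed. Therefore $|\Omega_a(t)|\ge ch$.

The point $y^*=b\sum_{i\le d}\mathbf e_i$ lies in $\mathcal C_d$, and every $\phi_i$ vanishes there. Put $A=\langle P^y,y-y^*\rangle$. By the subgradient inequality, $A\ge0$ almost everywhere. By (P2), $A\ge F_a(y)$ almost everywhere on $\Omega_a(t)$. Inequality (2.3) gives
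$$\mathcal G_0\mathcal Q_0(y)+2I^\gamma A\le2\langle y,y^*\rangle-\|y\|^2\le db^2 .$$
Evaluating at $t=1$, we obtain
$$\int_0^1A\,dt+\int_{1/2}^1\mathcal Q_0(y)\,dt\le Cdb^2. \tag{5.2}$$

In the variable $t$,
$$\mathcal Q_0(y)(t)\ge\kappa\gamma t^\gamma\int_0^t\frac{\|y(t)-y(s)\|^2}{(t-s)^{1+\gamma}}\,ds .$$
The links in $F_a$ involve disjoint coordinates, so $F_a$ is $\alpha\sqrt d$-Lipschitz. Average the inequality $F_a(y(t))\le F_a(y(s))+\alpha\sqrt d\,\|y(t)-y(s)\|$ over $s\in\Omega_a(t)$:
$$F_a(y(t))\le\frac Ch\int_{t-C_3h}^tA\,ds+C\alpha\sqrt d\,\big(h^\gamma\mathcal Q_0(y)(t)\big)^{1/2}.$$
Integrating and using (5.2),
$$\int_{1/2}^1(F_0+F_2)(y(t))\,dt\le Cdb^2+C\alpha b\,dh^{\gamma/2}\le C\eta\,\alpha b .$$
For small $\eta$, there is therefore a time $\bar t\in[1/2,1]$ with $\sum_i\phi_i(y(\bar t))\le\alpha b/4$. Since $\sum_i\phi_i(y)\ge\alpha(b-y_n-2d\delta)$ for each $n\le d$, we conclude that
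$$y_n(\bar t)\ge b/2\qquad\text{for }1\le n\le d. \tag{5.3}$$
Rotating the family $(\mathbf e_i)$ rotates the solution, so $\bar t$ can be chosen independently of the family.

*Step 3: a round reveals at most one direction.* Let
$$O_n=\{\theta:\ |\theta-jh|<h\text{ for some }j\equiv2n\ (\mathrm{mod}\ 4)\}.$$
The sets $O_n$ and $O_{n+1}$ are open and disjoint. Fix a query $(z,\sigma)$, and let $x^{(n)}=(\theta^{(n)},y^{(n)})$ minimize $\Phi_n+\|\cdot-z\|^2/(2\sigma)$.

Suppose that $|y_i^{(n)}|\le\delta$ for all $i>n$. Then $y^{(n)}\in\mathcal C_d$, and $\phi_i(y^{(n)})=0$ for $i>n+1$. If also $\theta^{(n)}\notin O_{n+1}$, then (P1) gives $\Phi_d(x^{(n)})=\Phi_n(x^{(n)})$. Since $\Phi_n\le\Phi_d$, we have shown that
$$\theta^{(n)}\notin O_{n+1}\quad\Longrightarrow\quad x^{(d)}=x^{(n)}. \tag{5.4}$$

Suppose in addition that $n\ge1$ and $|y_i^{(n-1)}|\le\delta$ for all $i\ge n$. We claim that $x^{(d)}=x^{(n)}$ in every case. By (5.4) we may assume that $\theta^{(n)}\in O_{n+1}$. By (P1), $\Phi_n=\Phi_{n-1}$ on $O_{n+1}\times\mathcal C_n$. So $x^{(n)}$ is a local, and hence global, minimizer of $\Phi_{n-1}+\|\cdot-z\|^2/(2\sigma)$ over $\mathbb R\times\mathcal C_n$. This set contains $x^{(n-1)}$, so $x^{(n)}=x^{(n-1)}$. As $\theta^{(n-1)}\notin O_n$, the claim follows from (5.4) with $n-1$ in place of $n$.

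*Step 4: conclusion.* Take $\mathcal J=\bar t^{\,\gamma}\partial\Phi_d$. Its solution satisfies (5.3) at time $1$, and the factor only rescales the step sizes of the queries.

Simulate the method by answering round $n$ with $\Phi_n$ in place of $\Phi_d$. The queries of round $n$ then depend only on the seed and on $\mathbf e_1,\dots,\mathbf e_{n-1}$. For each of them, $y^{(n-1)}$ is $(n-1)$-determined and $y^{(n)}$ is $n$-determined. Let $\hat y$ be the projection onto the unit ball of the $y$-component of the simulated output at time $1$. It is $k$-determined, and the projection does not increase the error.

On the event (5.1) for these vectors, Step 3 shows that the simulated and true runs coincide. By (5.3), the error is then at least
$$\sqrt{d-k}\,(b/2-\delta)\ge c\sqrt d\,b\ge ch\ge ck^{-2/\gamma}.$$
By averaging, some fixed family $(\mathbf e_i)$ gives this error with probability at least $3/4$. A dilation by a constant factor ensures the bounds $R=M=1$. □

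### 5.2. The forward evaluations

**Theorem 5.2.** *Let $r\ge1$ be an integer and $L\ge16r^\gamma$. For every method with $k\le Lr^{1-\gamma}/32$ rounds and batch size $B$, there is a finite-dimensional problem with $\mathcal J=0$, $\mathcal K$ monotone and $L$-Lipschitz, $R=1$ and $M=L$, for which the error at time $1$ exceeds $2^{-r-5}$ with probability at least $3/4$.*

**Proof.** Put
$$\ell=L/2,\qquad b=\frac1{4\sqrt\ell},\qquad d_0=\lfloor\ell r^{-\gamma}/4\rfloor,\qquad d=rd_0 .$$
Then $d\ge\ell r^{1-\gamma}/8$, so $k\le d/2$. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^N$. For $1\le n\le d$ and a small $\delta>0$, define
$$\mathcal K_ny=\ell\Big(y-b\,\mathbf e_1-\sum_{i=2}^n\big(\langle\Pi y,\mathbf e_{i-1}\rangle-\delta\big)_+\mathbf e_i\Big).$$
The map $I-\mathcal K_n/\ell$ is nonexpansive, so $\mathcal K_n$ is monotone and $L$-Lipschitz. Also $\|\mathcal K_n0\|=\ell b\le L$. Let $X$ be the solution for $\mathcal K=\mathcal K_d$.

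Let $S_i$ be the partial sums of independent random variables with distribution function $1-E_\gamma(-\ell t^\gamma)$, and put
$$Y(t)=b\sum_{i\le d}\mathbb P(S_i\le t)\,\mathbf e_i .$$
Laplace transforms show that ${}^c_0D_t^\gamma Y_i=\ell(Y_{i-1}-Y_i)$, with $Y_0=b$. For $t\le1$,
$$\|Y(t)\|^2\le b^2e\sum_{i\ge1}\mathbb E\,e^{-S_i}=e\ell b^2<1/4 .$$
Since $Y_i\ge0$, it follows that $\|{}^c_0D_t^\gamma Y+\mathcal K_dY\|\le\ell\delta\sqrt d$. By (2.3) and monotonicity, $\|X-Y\|_\infty\le C\ell\delta\sqrt d$. In particular $\|X\|_\infty\le1$ for small $\delta$.

Next, $\mathbb E\,e^{-rS_{d_0}}=(1+r^\gamma/\ell)^{-d_0}\ge e^{-1/4}$. By Markov's inequality,
$$\mathbb P(S_{d_0}>1/r)\le\frac{1-e^{-1/4}}{1-e^{-1}}<\frac12 .$$
Splitting $S_d$ into $r$ independent blocks gives $\mathbb P(S_d\le1)\ge2^{-r}$. Hence $Y_i(1)\ge b2^{-r}$ for all $i\le d$.

Simulate the method by answering round $n$ with $\mathcal K_n$. For a query $z$ of that round, $\Pi z$ is $(n-1)$-determined. The projected output at time $1$ is $k$-determined. On the event (5.1), $\mathcal K_nz=\mathcal K_dz$ for each such query, so the simulated run is the true one. Its error is at least
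$$\sqrt{d/2}\,(b2^{-r}-\delta)-C\ell\delta\sqrt d .$$
Since $b\sqrt{d/2}\ge1/16$, this exceeds $2^{-r-5}$ for small $\delta$. Average over the family $(\mathbf e_i)$ as before. □

### 5.3. Comparison with sequential methods

The following argument adapts the classical lower bound for integrating monotone functions [23].

**Proposition 5.3.** *Every deterministic method that makes at most $n$ queries in total has error at least $c/(n+1)$ at time $1$ on some problem with $\mathcal V=\mathbb R$, $\mathcal K=0$ and $R=M=1$.*

**Proof.** Run the method on $\mathcal Jx=x-1$, whose solution is $\theta^0$. Let $\Xi$ be the set of resolvent answers, and put
$$H=[\theta^0(1)/2,\ \theta^0(1)],\qquad \psi(x)=\tfrac12\operatorname{dist}\big(x,\Xi\cup(\mathbb R\setminus H)\big).$$
The operator $\mathcal J-\psi$ is maximal monotone and gives the same answers. By variation of constants, its solution $X$ satisfies
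$$X(1)-\theta^0(1)=\int_0^1(\theta^0)'(1-s)\,\psi(X(s))\,ds\ge c\int_0^1\psi(X(s))\,ds .$$
Thus $X(1)\ge\theta^0(1)$. By Theorem 4.3, $X$ crosses $H$ at times bounded away from $0$, and so at bounded speed. The last integral is therefore at least $c\int_H\psi\ge c/(n+1)$. The method errs by at least half of $X(1)-\theta^0(1)$ on one of the two problems. A constant dilation completes the proof. □

## 6. Results and discussion

**Proof of Theorem 1.1.** After scaling, $T=R=1$ and $M\ge L+1$. The upper bound is Theorem 4.5 with $\mu=0$. Theorem 5.1 gives $k^*(\varepsilon)\ge c\varepsilon^{-\gamma/2}$ for small $\varepsilon$.

Let $r$ be the largest integer with $2^{-r-5}\ge\varepsilon$, so that $r\asymp\log(1/\varepsilon)$. If $L\ge16r^\gamma$, Theorem 5.2 gives $k^*(\varepsilon)>Lr^{1-\gamma}/32$. Otherwise $Lr^{1-\gamma}<16r\le C\varepsilon^{-\gamma/2}$, and the first lower bound suffices. Undoing the scaling replaces $L$ by $LT^\gamma$. □

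When $\mathcal K=0$, the optimal number of rounds does not depend on the horizon $T$. It is of order $\varepsilon^{-\gamma/2}$, whereas Proposition 5.3 shows that every deterministic time-stepping scheme with a bounded number of evaluations per step needs at least order $\varepsilon^{-1}$ steps. For $\gamma=1/2$, the comparison is between $\varepsilon^{-1/4}$ and $\varepsilon^{-1}$. The saving concerns sequential depth. Our bound on the total number of evaluations in this case is $\varepsilon^{-1-\gamma/2}$, up to a logarithm.

We return to the lung cancer model ${}^c_0D_t^\gamma X=f(X)$, $X=(N,I,P)$, of [1, Eq. (4.1)]. For the parameters and initial state used there, $\partial f_2/\partial I<0<\partial f_3/\partial P$. So neither $f$ nor $-f$ is monotone, and we do not rely on [1, Theorem 4.2].

Instead, let $\mathcal C$ be a compact convex set of admissible states containing $X_0$, with projection $P_{\mathcal C}$. Take $\mathcal J=N_{\mathcal C}$ and $\mathcal K=-f\circ P_{\mathcal C}$. Assumption 3.1 then holds with $\mu=L$. By Theorem 4.5, a budget of $k$ rounds gives uniform error $O(k^{-2/\gamma})$ for the state-constrained model, with a constant depending on the data. If the unconstrained trajectory stays in $\mathcal C$, uniqueness shows that the two trajectories agree. The lower bounds are worst-case statements in high dimension and do not concern this particular three-dimensional system.

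## 7. Conclusion and future research

For $0<\gamma<1$, we have determined the dimension-independent parallel complexity of fractional-order monotone inclusions up to constants depending on $\gamma$. A restarted multilevel reflected forward–backward method with operator momentum attains it. We make no claim about the rate of the scalar-momentum iteration (1.2).

Three questions remain. Our constants are not uniform as $\gamma\to1$, and the case $\gamma=1$ is not covered. We do not know whether the optimal number of rounds can be achieved with only about $1/\varepsilon$ evaluations in total. We have also not determined the sharp dependence on $\mu T^\gamma$ for nonmonotone systems.
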